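# The Sample Size for the Row-Wise Oracle Property in Gaussian Network AutoRegressive Models with Few Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trimborn, Chen and Chen (2020) state an oracle property for network autoregressions that are sparse in lags, groups and individual entries, with a fixed number $d$ of nodes. Existing high-dimensional theory needs at least of order $\log d$ time points. We determine, up to constant factors, how many are needed to find the leading nodes and to estimate a given equation as the oracle would. We consider stationary Gaussian networks with bounded lag order and a bounded number of leaders, each with at least $m$ followers. Non-zero coefficients are bounded above and away from zero, each series has bounded mean and spectral density, and the eigenvalues of the innovation covariance are bounded above and below. The required sample size has the order of the positive root of $(\log d)/T-T=\log(m^2/d)$. For $m=d^\alpha$ it is of order $\log d$ if $\alpha<1/2$, of order $\sqrt{\log d}$ if $\alpha=1/2$, and bounded if $\alpha>1/2$. In the last case, sparsity and asymptotic normality hold for any fixed number of equations as $T\to\infty$, with no restriction on $d$. The estimator runs in polynomial time and allows unknown node-specific autoregressive coefficients.

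**Keywords:** Oracle Property, Dominant Units, Short Panels, Structure Detection, Minimax Lower Bounds

**JEL classification:** C13, C32, C33, C55

## 1 Introduction

In many financial and social networks a few nodes move first and the others react. Such networks can often be observed on very many nodes, while the period over which their structure stays the same is short. An analyst therefore needs to know how long a record it takes to find the leaders and measure their influence.

Trimborn et al. (2020) describe these networks by a vector autoregression (VAR) with sparsity in the lags, the columns and the single entries. Their Theorem 2 is an oracle property in the sense of Fan and Li (2001). For a fixed number $d$ of nodes and $T\to\infty$ time points, a local optimizer of their TriSNAR criterion removes the zero coefficients and is asymptotically normal on the others.

Several results allow $d$ to grow. Kock and Callot (2015) prove the oracle property of the adaptive LASSO in Gaussian VARs of subexponential dimension. The bounds of Basu and Michailidis (2015) require $T$ to exceed a multiple of the sparsity times $\log d$, and Cubadda et al. (2026) treat polynomial growth. For regression with group and individual sparsity, Liu et al. (2025) obtain the oracle property under rate-optimal signal conditions, with a sample size at least logarithmic in the number of groups. These results cover sparsity patterns that we do not consider, but none applies when $T=o(\log d)$, even to a single equation. The work on dominant units by Chudik and Pesaran (2013) and Brownlees and Mesters (2021) also relies on long samples.

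We show that far fewer than $\log d$ time points can suffice. Take a Gaussian network with boundedly many lags and leaders that satisfies conditions (A1)–(A3) below, and let each leader have at least $m$ followers. We construct a three-layer estimator that finds the leaders and has the oracle property row by row once $T$ exceeds a multiple of an explicit number $T^*(d,m)$. Below a smaller multiple, no estimator can do either.

| Followers per leader | Behavior of $T^*$ as $d\to\infty$ |
|---|---|
| $d^\alpha$, $0\le\alpha<1/2$ | $(1-2\alpha)\log d$ |
| $d^{1/2}$ | $\sqrt{\log d}$ |
| $d^\alpha$, $1/2<\alpha<1$ | $1/(2\alpha-1)$ |

If the active groups are also large and of comparable sizes, the same sample size recovers the lag and group layers of the whole network. The individual layer can only be recovered row by row at this sample size: for $m\le d/2$, getting all rows right at once requires order $\log d$ time points.

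It is known that many regressions with a shared support can compensate for few observations per regression (Lounici et al., 2009; Wang and Honorio, 2020). A change of regime at the square root of the number of tasks appears in the normal means model of Kolar et al. (2011). In those problems the regressors are exogenous. Here each node depends on its own past through unknown coefficients. Least squares then has a short-panel bias (Nickell, 1981), which averaging over nodes does not remove. We avoid this bias by an exact moment identity that holds for all values of the node-specific parameters.

Several ingredients are borrowed. The identity combines the integration by parts of Stein (1981) and Hudson (1978) with an adjugate matrix, as is done in Malliavin calculus. Its purpose is close to that of functional differencing (Bonhomme, 2012). Screening before summing is standard in sparse detection (Donoho and Jin, 2004). Candidate models are compared by tests, as in Birgé (2006), and small-ball bounds are applied to blocks of time, as in Simchowitz et al. (2018). The lower bound uses the covering argument of Yang and Barron (1999).

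Section 2 gives the model, the estimator and its properties, and Section 3 concludes. All proofs are in the Appendix.

## 2 Three-Layer Estimation for Large-Scale Network AutoRegressive Models

We observe $Y_1,\dots,Y_T\in\mathbb R^d$, $d\ge2$, from the stationary solution of

$$Y_t=A_0+\sum_{k=1}^p \boldsymbol A_kY_{t-k}+\epsilon_t, \tag{1}$$

where $\det(I-\sum_k\boldsymbol A_kz^k)\neq0$ for $|z|\le1$. *Row $i$* means the $i$th equation of (1).

The groups are those of Trimborn et al. (2020). Group $(k,j)$ consists of the entries $A_{k;ij}$ with $i\ne j$. The diagonal of $\boldsymbol A_k$ forms a further group $(k,\diamond)$, and we write $A_{k;i\diamond}=A_{k;ii}$. A group or a lag is *active* if it contains a non-zero entry.

Let $m_{kj}$ count the non-zero entries of group $(k,j)$. Let $F_j$ be the set of rows with a non-zero entry in one of the groups $(1,j),\dots,(p,j)$, and put $m_j=|F_j|$. A node $j$ is a *leader* if $m_j>0$, and the members of $F_j$ are its *followers*. The set of leaders is $S_0$.

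Fix integers $p,r\ge1$ and numbers $\beta>0$ and $\kappa\ge1+\beta^2$. For $1\le m<d$, the class $\mathcal M(d,m)$ consists of the models satisfying the following conditions.

- **(A1)** The $\epsilon_t$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
- **(A2)** For each $i$, $|EY_{t,i}|\le\kappa$ and $\operatorname{Var}(\sum_tv_tY_{t,i})\le\kappa\sum_tv_t^2$ for all finite sequences $v$.
- **(A3)** There are at most $r$ leaders, each has at least $m$ followers, and every non-zero entry satisfies $\beta\le|A_{k;ij}|\le\kappa$.

Condition (A2) concerns one series at a time. The operator norm of $\boldsymbol A_k$ may be of order $\sqrt d$, and no incoherence condition is imposed.

Put $L=\log d$ and $\theta=\log(m^2/d)$, and define

$$T^*=T^*(d,m)=\tfrac12\left(\sqrt{\theta^2+4L}-\theta\right). \tag{2}$$

This is the positive root of $L/T-T=\theta$.

### 2.1 Estimator and Asymptotic Properties

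The estimator uses $p$, $r$, a threshold $\lambda\in(0,\beta/2]$ and a large constant $C_0$, which is fixed in Section I.3. It does not use $m$. All constants $c,C,C_0,C_1,\dots$ are positive and depend only on $(p,r,\kappa,\beta,\lambda)$.

**Pilot regressions.** Let $V$ be a set of at most $2r$ nodes. Regress $Y_{t,i}$ on a constant and on lags $1,\dots,p$ of the nodes in $V\cup\{i\}$, using only observations dated after $T/2$. Call the least squares coefficients $\tilde A^V_{k;ij}$.

**Window statistics.** Put

$$u=\min(2r,d),\qquad \ell=p+2+u(2p+1),\qquad w=\ell+2p,\qquad K=\lfloor T/(4w)\rfloor .$$

The letter $U$ always denotes a set of $u$ nodes. For $b=1,\dots,2K$, window $b$ consists of the times $(b-1)w+1,\dots,bw$. Its *interior* consists of its $\ell$ middle times. All windows lie in the first half of the sample.

Fix $U$ and $i\notin U$. Let $M_b$ be the $\ell\times\ell$ matrix that has, for each interior time $t$, the row

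$$\Big((Y_{t-h,i}+Y_{t+h,i})_{0\le h\le p},\ \ 1,\ \ (Y_{t-h,j})_{j\in U,\,|h|\le p}\Big).$$

Let $\Delta_b=\det M_b$, and let $R_b^2$ be the sum of $Y_{t,j}^2$ over $t$ in the window and $j\in U\cup\{i\}$. Define

$$\chi_b=(1-R_b^2/L^2)_+^2,\qquad \varphi_b=L^{-2\ell}\Delta_b\chi_b,$$

$$g_b=-\operatorname{adj}(M_b)\nabla\varphi_b,\qquad \omega_b=\Delta_b\varphi_b\ge0. \tag{3}$$

Here $\operatorname{adj}$ is the adjugate, and the gradient is taken in the $\ell$ interior values of series $i$.

The coordinates of $g_b$ correspond to the columns of $M_b$. *Block $j$*, for $j\in U$, consists of the $2p+1$ coordinates belonging to node $j$. *Block $\diamond$* consists of those belonging to $Y_{t-h,i}+Y_{t+h,i}$ with $1\le h\le p$.

Let $\bar g_{ij}$ and $\bar\omega_i$ be the averages of block $j$ of $g_b$ and of $\omega_b$ over $b\le K$. Let $\bar g'_{ij}$ and $\bar\omega'_i$ be the averages over $K<b\le2K$.

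A *screen* for $(U,j)$ is a vector $s=(s_i)_{i\notin U}$ of one of two kinds. Either $s\equiv1$, or

$$s_i=\mathbf 1\{|\tilde A^V_{k;ij}|>\lambda\} \tag{4}$$

for some lag $k$ and some $V\subseteq U$ with $j\in V\cup\{\diamond\}$. Put

$$N(s)=\sum_{i\notin U}s_i,\qquad Z_j(s)=\sum_{i\notin U}s_i\langle\bar g_{ij},\bar g'_{ij}\rangle .$$

**Leaders.** Define $\mathcal D(U)\subseteq U$ as follows.

- If $T\ge C_0L$, then $j\in\mathcal D(U)$ when $|\tilde A^U_{k;ij}|>\lambda$ for some $k$ and some $i\neq j$.
- If $T<C_0L$, then $j\in\mathcal D(U)$ when $Z_j(s)>L\sqrt{N(s)}$ for some screen $s$.

Let $\hat S$ be a set of at most $r$ nodes such that

$$\mathcal D(U)=\hat S\quad\text{for every }U\supseteq\hat S. \tag{5}$$

At most one such set exists, because any two candidates lie in a common $U$. If there is none, put $\hat S=\emptyset$.

**Individual entries.** In row $i$, select the regressors whose pilot coefficient with $V=\hat S$ exceeds $\lambda$ in absolute value. Refit them and the constant by least squares on the full sample, and set all other entries to zero. This gives $\hat{\boldsymbol A}$.

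**Groups and lags.** If $T\ge C_0L$, select the groups that contain a selected entry. Otherwise let $U$ be the lexicographically first set containing $\hat S$. For $j\in\hat S\cup\{\diamond\}$, let $Z_{kj}$ and $N_{kj}$ be the statistics of the screen (4) with $V=\hat S$. Select group $(k,j)$ if

$$Z_{kj}>L\sqrt{N_{kj}}\quad\text{and}\quad Z_{kj}\ge T^{-4}\max_{k'}Z_{k'j}. \tag{6}$$

In both cases, a lag is selected if it contains a selected group.

The construction rests on the following exact identity. Let $\mathcal G_U$ be the $\sigma$-field generated by $\epsilon_{t,j}$ for $t\in\mathbb Z$ and $j\in U$.

**Lemma 1.** *Consider a model in $\mathcal M(d,m)$ and a set $U\supseteq S_0$. For each $i\notin U$ there is a non-random $\eta_i\in\mathbb R^\ell$ with $|\eta_i|\le C$ such that, for every $b$,*

$$E\big[g_b-\eta_i\omega_b\ \big|\ \mathcal G_U,\ Y_{t,i}\text{ for }1\le t\le T\text{ outside the interior of window }b\big]=0. \tag{7}$$

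*For $j\in U\cup\{\diamond\}$, the blocks $\eta_{ij}$ have two properties.*

1. *$\sum_{i\notin U\cup F_j}|\eta_{ij}|^2\le C$, and this sum is zero for $j=\diamond$.*
2. *$|\eta_{ij}|\ge c$ for all but at most $C$ of the rows $i\in F_j\setminus U$.*

Thus a node that is not a leader produces a bounded total signal, however large $d$ is. A leader produces a signal from almost every follower. This allows the leaders to be found.

**Theorem 1.** *There is $C_1$ such that, for all $d$ and $m$, all $T\ge C_1T^*(d,m)$ and every model in $\mathcal M(d,m)$,*

$$P(\hat S\ne S_0)\le C\exp\{-c(T+\sqrt{\log d})\}.$$

If $m\ge d^\alpha$ with $\alpha>1/2$, then $T^*\le L/\theta\le1/(2\alpha-1)$. In that case $\hat S$ is consistent as $d\to\infty$ for every *fixed* $T\ge C_1/(2\alpha-1)$.

We turn to the oracle property. Let $\psi_i$ collect the intercept and the non-zero coefficients of row $i$. Let $x_{t,i}$ be the corresponding regressors and $\hat\psi_i$ the corresponding estimates. Put $\Gamma_{ii'}=Ex_{t,i}x_{t,i'}^\top$. For a set $I$ of rows, let $\psi_I=(\psi_i)_{i\in I}$, and let $\Omega_I$ be the matrix with blocks $\Sigma_{ii'}\Gamma_{ii}^{-1}\Gamma_{ii'}\Gamma_{i'i'}^{-1}$.

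**Theorem 2.** *Consider a model in $\mathcal M(d,m)$, let $T\ge C_1T^*(d,m)$, and let $I$ be a non-empty, non-random set of rows.*

1. *Sparsity: With probability at least $1-C|I|e^{-cT}$, the selected entries in the rows $I$ are exactly the non-zero ones. The estimator then equals the oracle least squares estimator on these rows.*
2. *Asymptotic normality: Along any sequence of such models with $T\to\infty$ and $|I|$ bounded, and for any non-random unit vectors $v$,*

$$\frac{\sqrt T\,v^\top(\hat\psi_I-\psi_I)}{\sqrt{v^\top\Omega_Iv}}\xrightarrow{d}N(0,1).$$

*In particular, if $m\ge d^\alpha$ for a fixed $\alpha>1/2$, both properties hold for boundedly many rows as $T\to\infty$, however fast $d$ grows.*

For diagonal $\Sigma$, the matrix $\Omega_I$ is the inverse Fisher information of the model with known zeros. Every fixed stable Gaussian VAR with non-singular $\Sigma$ lies in $\mathcal M(d,1)$ for $r=d$ and suitable $\kappa$ and $\beta$. So the Gaussian setting of Trimborn et al. (2020) is a special case, although our estimator is not theirs.

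For a fixed model, neither Gaussianity nor knowledge of $\beta$ is needed. Take $r=d$ and $\lambda=\lambda_T\to0$ with $\sqrt T\lambda_T\to\infty$. Eventually $T\ge C_0L$, and the procedure is thresholded least squares. Its oracle property under i.i.d. $(0,\Sigma)$ innovations with non-singular $\Sigma$ follows from the classical asymptotic normality of least squares.

The next result concerns the lag and group layers of the whole network.

**Theorem 3.** *Consider a model in $\mathcal M(d,m)$ in which every active group, including the diagonal ones, satisfies $m_{kj}\ge\max(m,m_j/\kappa)$. If $T\ge C_1T^*(d,m)$, then with probability at least $1-C/T$ the selected groups and lags are exactly the active ones.*

Finally, the order of the sample size cannot be reduced.

**Theorem 4.** *There are constants $c_2$ and $d_0$ such that the following holds for $d\ge d_0$ and $1\le m<d$.*

1. *If $1\le T\le c_2T^*(d,m)$, every estimator of $S_0$ errs with probability at least $1/2$ under some model in $\mathcal M(d,m)$. The same is true of every estimator of the support of row 1.*
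2. *If $m\le d/2$ and $1\le T\le c_2\log d$, the same is true of every estimator of the entire support of $(\boldsymbol A_1,\dots,\boldsymbol A_p)$.*

Informally, the followers reveal a leader's path in $\mathbb R^T$ up to a relative error of about $e^{-(\theta+cT)/2}$. The nearest of $d$ unrelated paths lies at a relative distance of about $e^{-L/T}$. The two scales meet when $T$ is of order $T^*$.

### 2.2 Algorithm

**Input:** $Y_1,\dots,Y_T$ and $p,r,\lambda,C_0$.

1. Compute the pilot regressions for all rows and all $V$ with $|V|\le2r$.
2. Compute $\mathcal D(U)$ for every $U$.
3. Find $\hat S$ from (5).
4. Threshold and refit each row.
5. Select the groups and lags.

**Output:** $\hat S$, $\hat{\boldsymbol A}$ and the selected groups and lags.

There are $O(d^{2r})$ sets $U$ and $V$, and each costs $O(dT)$ arithmetic operations. For fixed $p$ and $r$ the total is $O(d^{2r+1}T)$. No choice among local optimizers is involved.

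## 3 Conclusion

Under (A1)–(A3), with bounded lag order and boundedly many leaders, order $T^*(d,m)$ time points are necessary and sufficient for leader detection and for recovering the support of a given row. When each leader has at least $d^\alpha$ followers with $\alpha>1/2$, the row-wise oracle property needs no condition linking $d$ to $T$.

The constants in our proofs are large, and we make no claim about numerical performance. We have not treated a growing number of leaders, strong common factors in the innovations, or non-Gaussian innovations in short samples.

## I Proof Appendix

The constants $c$ and $C$ may change from line to line. "Large" means larger than a constant depending only on $(p,r,\kappa,\beta,\lambda)$.

The function $L/T-T$ decreases in $T$, and $|\theta|\le L$. Hence $1/2\le T^*\le L+1$, and for $x>0$,

$$T\ge xT^*\iff\theta\ge xL/T-T/x. \tag{8}$$

The same equivalence holds with both inequalities reversed.

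We use three published results.

- **(F1)** (Evans, 2010, Section 8.1.4.) If the columns of a smooth $\ell\times\ell$ matrix field $M$ on $\mathbb R^\ell$ are gradients, then every row of $\operatorname{adj}(M)$ has zero divergence.
- **(F2)** (Carbery and Wright, 2001, Theorem 8.) If $f\not\equiv0$ is a polynomial of degree at most $D$ and $G$ is a standard Gaussian vector, then $P\{|f(G)|\le x(Ef(G)^2)^{1/2}\}\le CDx^{1/D}$ for $x>0$.
- **(F3)** (Chen et al., 2015, Theorem 1(i).) Let $X_1,\dots,X_n$ be jointly Gaussian vectors whose joint covariance is at most $\tau$ times its block-diagonal part, in the positive semidefinite order. Then $E\prod_ih_i(X_i)\le\prod_i(Eh_i(X_i)^\tau)^{1/\tau}$ for all measurable $h_i\ge0$.

### I.1 Proof of Lemma 1

Since $U\supseteq S_0$, the rows in $U$ involve only nodes of $U$. A row $i\notin U$ involves only nodes of $U\cup\{i\}$. The matrix polynomial of (1) is therefore block triangular. It follows that the series in $U$ are $\mathcal G_U$-measurable. It also follows that $\sum_ha_hz^h$, with $a_0=1$ and $a_h=-A_{h;ii}$, has no zero in the closed unit disc.

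Write $\epsilon_{t,i}=\gamma_i^\top\epsilon_{t,U}+e_{t,i}$, where the vectors $e_t=(e_{t,i})_{i\notin U}$ are i.i.d. Gaussian and independent of $\mathcal G_U$. Their covariance is a Schur complement of $\Sigma$, so its eigenvalues lie in $[1/\kappa,\kappa]$. Moreover,

$$\sum_{i\notin U}|\gamma_i|^2=\|\Sigma_{U^cU}\Sigma_{UU}^{-1}\|_F^2\le u\kappa^4. \tag{9}$$

Expressing $\epsilon_{t,U}$ through the equations of $U$ gives

$$\sum_{h=0}^pa_hY_{t-h,i}=\mu+\sum_{j\in U}\sum_{k=0}^pB_{kj}Y_{t-k,j}+e_{t,i}. \tag{10}$$

Here $B_{0j}=\gamma_{ij}$, and $B_{kj}=A_{k;ij}-\sum_{l\in U}\gamma_{il}A_{k;lj}$ for $k\ge1$. These coefficients are bounded, and taking expectations shows that $|\mu|\le C$.

Let $\sigma^2=\operatorname{Var}(e_{t,i})$. Given $\mathcal G_U$ and $Y_{1,i},\dots,Y_{p,i}$, the remaining observations of series $i$ have a density proportional to $\exp\{-\sum_{t=p+1}^Te_{t,i}^2/(2\sigma^2)\}$, with $e_{t,i}$ read from (10).

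Let $\rho$ be the density of the interior values of window $b$ under the conditioning in (7). Its logarithmic derivative at an interior time $t$ is $-\sigma^{-2}\sum_{l=0}^pa_le_{t+l,i}$. Substituting (10) shows that

$$\nabla\log\rho=M_b\eta_i$$

for a bounded non-random vector $\eta_i$ that does not depend on $b$. The coefficient of $Y_{t-h,i}+Y_{t+h,i}$ for $h\ge1$, and that of $Y_{t-h,j}$, are respectively

$$-\sigma^{-2}\sum_la_la_{l+h}\qquad\text{and}\qquad\sigma^{-2}\sum_la_lB_{l+h,j}. \tag{11}$$

Terms with indices outside $0,\dots,p$ are zero.

As a function of the interior values, each column of $M_b$ is affine with a symmetric Jacobian, so it is a gradient. The function $\varphi_b$ is continuously differentiable with compact support. By (F1) and the divergence theorem,

$$0=\int\operatorname{adj}(M_b)\nabla(\varphi_b\rho)=\int\big\{\operatorname{adj}(M_b)\nabla\varphi_b+\varphi_b\operatorname{adj}(M_b)M_b\eta_i\big\}\rho .$$

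Since $\operatorname{adj}(M_b)M_b=\Delta_bI$, this is (7).

Let $j\in U$. For $h=0,\dots,p$, the sums in the second expression of (11) form a triangular system in $B_{\cdot j}$ with unit diagonal and bounded entries. Hence $c|B_{\cdot j}|\le|\eta_{ij}|\le C|B_{\cdot j}|$. If $i\notin F_j$, then $|B_{\cdot j}|\le C|\gamma_i|$. If $i\in F_j$, then $|B_{\cdot j}|\ge\beta-C|\gamma_i|$. Properties 1 and 2 now follow from (9).

Let $j=\diamond$. If $i\notin F_\diamond$, then (11) gives $\eta_{i\diamond}=0$. Otherwise, taking the largest $h$ with $a_h\ne0$ gives $|\eta_{i\diamond}|\ge|a_h|/\sigma^2\ge\beta/\kappa$. ∎

### I.2 Auxiliary Lemmas

**Lemma 2.** *There are constants $c_0$ and $\varepsilon_0$ with the following properties.*

*(a) Let $V\supseteq S_0$ with $|V|\le2r$, and let $i$ be any row. With probability at least $1-Ce^{-c_0T}$, all pilot coefficients of this row satisfy $|\tilde A^V_{k;ij}-A_{k;ij}|<\lambda$. In that case thresholding at $\lambda$ keeps exactly its non-zero entries.*

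*(b) Let $U\supseteq S_0$, $i\notin U$, $K\ge1$ and $0<x\le1$. Then $P(\max_{b\le K}|\Delta_b|\le\varepsilon_0x^\ell)\le x^K$. The same holds for the windows $K<b\le2K$.*

*Proof.* A set of at most $2r+1$ nodes containing $S_0$ follows a VAR of its own. Stack its values over at most $w$ consecutive times into a vector $y$. Given the past, $\mathbb Ay$ equals a constant plus the stacked innovations, where $\mathbb A$ is invertible and $\|\mathbb A\|\le C$. By (A1),

$$\operatorname{Cov}(y\mid\text{past})\succeq cI. \tag{12}$$

(a) Let $x_t$ be the vector of regressors, including the constant. By (12) and the bound on the means, $Ex_tx_t^\top\succeq cI$. The regression is correctly specified, and $Ex_t\epsilon_{t,i}=0$.

By (A1) and (A2), each regressor and each innovation is a Gaussian series with bounded mean, whose covariance matrix over time has bounded norm. Write a product of two such series as a difference of squares, diagonalize the covariances and apply Bernstein's inequality. For $0<\varepsilon\le1$ this gives

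$$P(|\text{sample mean of the product}-\text{its expectation}|>\varepsilon)\le Ce^{-cT\varepsilon^2}. \tag{13}$$

Apply (13), with a small constant $\varepsilon$, to the boundedly many entries of $x_tx_t^\top$ and $x_t\epsilon_{t,i}$. The normal equations then give the error bound. The last assertion follows from $\beta\ge2\lambda$.

(b) The determinant $\Delta_b$ is a fixed homogeneous polynomial of degree $\ell-1$ in the values of the window. We first show that it is not identically zero.

Choose $\ell-1$ distinct numbers $z>1$. Let series $i$ be the sum of $z^t$ over $p+1$ of them, and let each series in $U$ be the sum of $z^t$ over its own $2p+1$ of the others. Then $M_b$ is the product of two matrices. The first is the non-singular Vandermonde matrix $(z^t)$ of these numbers and the number $1$. The second is block diagonal, with blocks $(z^h+z^{-h})_{z,\,0\le h\le p}$, the scalar $1$, and $(z^{-h})_{z,\,|h|\le p}$. The first block is non-singular because $z^h+z^{-h}$ is a polynomial of exact degree $h$ in $z+1/z$. The remaining blocks are rescaled Vandermonde matrices. So $\Delta_b\neq0$ at this point.

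By (12), given the past, the window has the law of $\nu+\sqrt c\,G$, where $G$ is standard Gaussian and independent of the random vector $\nu$. For fixed $\nu$, the Hermite component of degree $\ell-1$ of $\Delta_b(\nu+\sqrt c\,G)$ is non-zero and does not depend on $\nu$. The second moment is therefore bounded below uniformly in $\nu$. By (F2), $P(|\Delta_b|\le\varepsilon_0x^\ell\mid\text{past})\le x$ for a small $\varepsilon_0$. Conditioning successively over the $K$ windows proves (b). ∎

For $U\supseteq S_0$, define the signal part of $Z_j(s)$ by

$$Q_j(s)=\sum_{i\notin U}s_i|\eta_{ij}|^2\,\bar\omega_i\bar\omega_i' .$$

On the support of $\chi_b$, all values in the window are bounded by $L$. Counting degrees in (3) gives $|g_b|\le CL^{-3}$ and $\omega_b\le CL^{-2}$. For large $d$, both are at most $1$.

**Lemma 3.** *Let $d$ be large and $K\ge1$. With probability at least $1-C/d$,*

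$$|Z_j(s)-Q_j(s)|\le\tfrac12L\sqrt{N(s)}$$

*for all $U\supseteq S_0$, all $j\in U\cup\{\diamond\}$ and all screens $s$.*

*Proof.* Fix $U$, $j$ and the rule defining $s$. Put

$$\xi_i=s_i\big(\langle\bar g_{ij},\bar g'_{ij}\rangle-|\eta_{ij}|^2\bar\omega_i\bar\omega_i'\big).$$

Given $\mathcal G_U$, this is a function of $X_i=(Y_{1,i},\dots,Y_{T,i})$, and $s_i$ depends only on the second half of $X_i$.

For $b\le K<b'$, apply (7) first to window $b$ and then to window $b'$. This is valid because the windows are disjoint from each other and from the second half. It gives $E[\xi_i\mid\mathcal G_U,s_i]=0$. Since $|\xi_i|\le Cs_i$, Hoeffding's lemma gives a constant $C_3$ with

$$E\big[\exp(x\xi_i-C_3x^2s_i)\mid\mathcal G_U\big]\le1\qquad\text{for all }x\in\mathbb R.$$

By (10), $X_i-E[X_i\mid\mathcal G_U]=H_ie_{\cdot,i}$ for a non-random bounded linear filter $H_i$. For any vectors $v_i$,

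$$\operatorname{Var}\Big(\sum_iv_i^\top X_i\,\Big|\,\mathcal G_U\Big)\le\kappa\sum_i|H_i^\top v_i|^2\le\kappa^2\sum_i\operatorname{Var}(v_i^\top X_i\mid\mathcal G_U).$$

Thus (F3) applies conditionally with $\tau=\kappa^2$, and

$$E\exp\Big\{\kappa^{-2}\Big(x\sum_i\xi_i-C_3x^2N(s)\Big)\Big\}\le1.$$

For $1\le n\le d$, take $x=\pm L/(4C_3\sqrt n)$. Markov's inequality yields

$$P\Big(N(s)=n,\ \Big|\sum_i\xi_i\Big|>\tfrac12L\sqrt n\Big)\le2e^{-cL^2}.$$

If $N(s)=0$, the sum vanishes. There are at most $Cd^{2r+1}$ choices of $U$, $j$, screening rule and $n$, so a union bound completes the proof. ∎

Put $q=64\ell w(r+1)$ and $\Lambda=L^qd^{q/T}$, where $\ell$ and $w$ take their values for $u=2r$.

**Lemma 4.** *Let $d$ be large and $4w\le T<C_0L$. With probability at least $1-C/d$, for all $U\supseteq S_0$ and $i\notin U$, we have $\chi_b\ge1/2$ for every $b$ and $\bar\omega_i\bar\omega_i'\ge L^2/\Lambda$.*

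*Proof.* By Gaussian tail bounds, all $dT$ observations are bounded by $L^{3/4}$ with probability at least $1-1/d$. Then every $\chi_b$ is at least $1/2$.

Apply Lemma 2(b) with $x=d^{-(2r+2)/K}$, and take a union bound over the at most $d^{2r+1}$ pairs $(U,i)$. Outside a further event of probability $2/d$,

$$\bar\omega_i\bar\omega_i'\ge\frac{\varepsilon_0^4\,d^{-8\ell(r+1)/K}}{4K^2L^{4\ell}}.$$

Since $T/(8w)\le K\le C_0L$, the right side is at least $L^{-4\ell-3}d^{-q/T}\ge L^2/\Lambda$. ∎

### I.3 Proof of Theorem 1

By the uniqueness in (5), it suffices to show that $\mathcal D(U)=S_0$ for every $U\supseteq S_0$.

**Long samples.** There are at most $(d+1)^{2r+1}$ pairs $(V,i)$ in Lemma 2(a). Fix $C_0$ so large that this number is at most $e^{c_0T/2}$ whenever $T\ge C_0L$. For such $T$, with probability at least $1-Ce^{-c_0T/2}$, all these pilots select correctly. Then $\mathcal D(U)=S_0$ for all $U\supseteq S_0$. Since $T\ge c\sqrt L$, the stated bound follows.

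**Short samples.** Let $T<C_0L$. We may assume that $d$ is large, since otherwise $T$ is bounded and the claim holds after enlarging $C$. Put

$$c_1=\min\{c_0/4,\ 1/(2C_0)\},\qquad C_1=\max\{4q+3,\ 1/c_1\}.$$

Then $T\ge C_1/2\ge4w$. We work on the events of Lemmas 3 and 4.

If $j\in U\setminus S_0$, then $F_j$ is empty, and Lemma 1 gives $Q_j(s)\le C\,\mathbf 1\{N(s)\ge1\}$. Hence $Z_j(s)\le L\sqrt{N(s)}$ for every screen, and $j\notin\mathcal D(U)$.

For a leader $j$, it remains to find a screen with

$$Q_j(s)>2L\sqrt{N(s)}. \tag{14}$$

*Case $T\le\sqrt L$.* Here $L/T\ge\sqrt L\ge T$. By (8),

$$\theta/2\ge(C_1-1)L/(2T)\ge(q+1)L/T\ge\log\Lambda .$$

Thus $m\ge\Lambda\sqrt d$. For $s\equiv1$, Lemmas 1 and 4 give

$$Q_j(s)\ge c(m-C)L^2/\Lambda\ge cL^2\sqrt d,$$

which implies (14). The error probability is at most $C/d$, which is within the stated bound.

*Case $T>\sqrt L$.* The argument for this case is valid for every $T$ with $C_1T^*\le T<C_0L$, and we use it again in Section I.5. By (8) and the inequality of arithmetic and geometric means,

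$$\frac\theta2+c_1T\ge\frac{2qL}T+\frac LT+\frac{c_1T}2\ge\frac{2qL}T+\sqrt{2c_1L}\ge2\log\Lambda .$$

Since $c_1T\le L/2$, it follows that

$$m\ge\Lambda^2\sqrt d\,e^{-c_1T}\ge\Lambda^2. \tag{15}$$

Consider the screens (4) with $V=S_0$. By Lemma 2(a) and Markov's inequality, the following holds with probability at least $1-Ce^{-c_0T/2}$. In each group $(k,j)$ with $j\in S_0\cup\{\diamond\}$, at least half of the non-zero entries pass the threshold, and at most $de^{-2c_1T}$ zero entries do. On this event, whenever $m_j\ge m$, (15) gives

$$\sqrt{N(s)}\le\sqrt{m_j}+\sqrt d\,e^{-c_1T}\le2m_j/\Lambda. \tag{16}$$

For a leader $j$, choose $k$ with $m_{kj}\ge m_j/p$. For the corresponding screen, Lemmas 1 and 4 give

$$Q_j(s)\ge c\Big(\frac{m_j}{2p}-C\Big)\frac{L^2}\Lambda\ge\frac{c\,m_jL^2}\Lambda .$$

Together with (16), this proves (14). The error probability is at most $C/d+Ce^{-c_0T/2}$. Since $\sqrt L<T<C_0L$, this is within the stated bound. ∎

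### I.4 Proof of Theorem 2

On $\{\hat S=S_0\}$, the entries are selected by the pilots with the non-random set $V=S_0$. Theorem 1, Lemma 2(a) and a union bound over $I$ prove part 1.

For part 2 we may therefore replace $\hat\psi_I$ by the oracle least squares estimator. The eigenvalues of each $\Gamma_{ii}$ lie in $[c,C]$, by (A2) and the proof of Lemma 2(a). By (13), the sample version of each $\Gamma_{ii'}$ differs from it by $o_P(1)$. With $n=T-p$, the normal equations give

$$\sqrt T\,v^\top(\hat\psi_I-\psi_I)=n^{-1/2}\sum_{t=p+1}^T\zeta_t+o_P(1),\qquad\zeta_t=\sum_{i\in I}v_i^\top\Gamma_{ii}^{-1}x_{t,i}\epsilon_{t,i}.$$

The $\zeta_t$ are martingale differences with uniformly bounded fourth moments, so the Lindeberg condition holds. The average of their conditional variances is $v^\top\Omega_Iv+o_P(1)$. By (A1),

$$v^\top\Omega_Iv\ge\kappa^{-1}\sum_{i\in I}v_i^\top\Gamma_{ii}^{-1}v_i\ge c.$$

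The central limit theorem for martingale arrays (Hall and Heyde, 1980, Chapter 3) gives part 2. The final assertion follows from $T^*\le1/(2\alpha-1)$. ∎

### I.5 Proof of Theorem 3

If $T\ge C_0L$, all entries are selected correctly on the event used for long samples in Section I.3. So let $T<C_0L$. We may assume that $T$, and hence $d$, is large. We work on the events of Lemmas 3 and 4 and the event leading to (16). There $\hat S=S_0$, so $U$ may be taken to be the non-random first set containing $S_0$.

Fix $j\in S_0\cup\{\diamond\}$, and let $Q_{kj}$ be the signal part of $Z_{kj}$. If $m_j=0$, then $j=\diamond$ and $Q_{kj}=0$. By Lemma 3 the first condition in (6) fails for all $k$, as it should.

Otherwise $m_j\ge m$. By (16), $q\ge4\ell+9$ and $T<C_0L$,

$$L^{4\ell+1}\sqrt{N_{kj}}\le m_jT^{-7}. \tag{17}$$

Put $W_i=(K^{-1}\sum_{b\le K}\Delta_b^2)(K^{-1}\sum_{b>K}\Delta_b^2)$. Then $L^{4\ell}\bar\omega_i\bar\omega_i'\le W_i$ always, and $L^{4\ell}\bar\omega_i\bar\omega_i'\ge W_i/4$ on the event of Lemma 4. We have $EW_i^2\le C$ by (A2), and $\sum_i|\eta_{ij}|^2\le Cm_j$ by Lemma 1. Each of the following bounds fails with probability at most $C/T$.

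1. For every $k$, $L^{4\ell}Q_{kj}\le Tm_j$. This is Markov's inequality.
2. For inactive $(k,j)$, $L^{4\ell}Q_{kj}\le m_jT^{-7}$. Indeed, $E(s_iW_i)\le Ce^{-c_0T/2}$ by Lemma 2(a) and the Cauchy–Schwarz inequality, and Markov's inequality applies again.
3. For active $(k,j)$, $L^{4\ell}Q_{kj}\ge cm_jT^{-2}$. Indeed, by Lemma 2 with $x=1/2$, each row $i\notin U$ with $A_{k;ij}\ne0$ has $s_i=1$ and $W_i\ge cT^{-2}$ with probability at least $1-Ce^{-cT}$. By Markov's inequality, with probability at least $1-Ce^{-cT}$ this holds for at least half of these rows. Now use Lemma 1, $m_{kj}\ge m_j/\kappa$ and (15).

By Lemma 3 and (17), the same three bounds hold for $L^{4\ell}Z_{kj}$, up to a factor of two. At least one group $(k,j)$ is active. Hence the ratio $Z_{kj}/\max_{k'}Z_{k'j}$ is at least $cT^{-3}$ for active groups and at most $CT^{-5}$ for inactive ones. By (17), active groups also satisfy the first condition in (6). For large $T$, rule (6) therefore selects exactly the active groups, and with them the active lags. ∎

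### I.6 Proof of Theorem 4

**Reductions for part 1.** Put $m'=\lceil d^{1/4}\rceil$. If $m<m'$, then $\mathcal M(d,m')\subseteq\mathcal M(d,m)$ and $T^*(d,m)\le L+1\le3T^*(d,m')$ for large $d$. At the cost of dividing $c_2$ by three, we may assume $m\ge d^{1/4}$.

Put $n=\lfloor(d-1)/2\rfloor$. If $m>n/4$, then $T^*\le L/\theta\le2$, and the claim is vacuous for $c_2<1/2$. So we may also assume $\pi:=2m/n\le1/2$.

**The prior.** Take disjoint sets $\mathcal C$ and $\mathcal P$ of $n$ nodes each, not containing node 1. Let $\Sigma=I$ and $A_0=0$. Draw the leader $J$ uniformly from $\mathcal C$. Node 1 is a follower, and each node of $\mathcal P$ is a follower independently with probability $\pi$. Set $A_{1;iJ}=\beta$ for the followers, and set all other entries to zero.

Then $\boldsymbol A_1^2=0$, and each series is white noise with variance at most $1+\beta^2\le\kappa$. With probability at least $1-e^{-m/4}$ there are at least $m$ followers, and the model lies in $\mathcal M(d,m)$. Both $S_0$ and the support of row 1 determine $J$. It therefore suffices to bound the probability of guessing $J$.

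Reveal $X=(Y_{t,j})_{0\le t\le T,\,j\in\mathcal C}$, which is standard Gaussian and independent of $J$. Put $x_j=(Y_{0,j},\dots,Y_{T-1,j})$. Given $X$ and $J=j$, the observations on $\{1\}\cup\mathcal P$ have law $P_{x_j}$, where

$$P_x=N(\beta x,I_T)\otimes\big[(1-\pi)N(0,I_T)+\pi N(\beta x,I_T)\big]^{\otimes n}.$$

Any remaining node is independent noise.

**The information bound.** Let $\rho_x(y)=\exp(\beta x^\top y-\beta^2|x|^2/2)$, and let $\|\cdot\|$ be the $L^2$ norm under $N(0,I_T)$. The derivative in $x$ along a unit vector $v$ satisfies

$$\|\partial_v\rho_x\|^2=\beta^2e^{\beta^2|x|^2}\{1+\beta^2(v^\top x)^2\}\le\beta^2e^{2\beta^2|x|^2}.$$

On the ball $\mathcal B=\{|x|^2\le8T\}$ it follows that $\|\rho_x-\rho_{x'}\|^2\le\beta^2e^{16\beta^2T}|x-x'|^2$.

Bound the Kullback–Leibler divergence of each mixture factor by its $\chi^2$ divergence, and use $1-\pi\ge1/2$ and $n\pi^2\le Ce^\theta$. For $x,x'\in\mathcal B$ and a constant $C_2$, this gives

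$$\mathrm{KL}(P_x\|P_{x'})\le\tfrac12\beta^2|x-x'|^2+2n\pi^2\|\rho_x-\rho_{x'}\|^2\le C_2|x-x'|^2e^{(\theta+C_2T)_+}.$$

Choose $h$ with $C_2h^2e^{(\theta+C_2T)_+}=T$. The ball $\mathcal B$ contains an $h$-net with at most $(1+2\sqrt{8T}/h)^T$ points. Let $\bar P$ be the average of $P_{x'}$ over the net. Comparing $x\in\mathcal B$ with its nearest net point gives

$$\mathrm{KL}(P_x\|\bar P)\le T+T\log(1+2\sqrt{8T}/h)\le CT+\tfrac12T(\theta+C_2T)_+ .$$

Let $T\le c_2T^*$ with $c_2\le1/C_2$. By the reversed form of (8), $T(\theta+C_2T)_+\le c_2L$. Also $T\le c_2(L+1)$. For small $c_2$ we obtain $\mathrm{KL}(P_x\|\bar P)\le L/8$ for all $x\in\mathcal B$.

**Conclusion of part 1.** The $x_j$ are independent, and each lies in $\mathcal B$ with probability at least $7/8$. With probability tending to one, at least $3n/4$ of them do. Condition on such an $X$. Then $x_J\notin\mathcal B$ with probability at most $1/4$. Given also $x_J\in\mathcal B$, Fano's inequality bounds the probability of guessing $J$ by

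$$\frac{L/8+\log2}{\log(3n/4)}=\frac18+o(1).$$

The error probability under the prior is therefore at least $5/8-o(1)$. The prior gives mass $1-o(1)$ to $\mathcal M(d,m)$, so for large $d$ some model in the class has error probability at least $1/2$.

**Part 2.** Start from the model of the same form in which node 1 leads the nodes $2,\dots,m+1$. Add one follower, chosen uniformly among the other $d-m-1\ge d/2-1$ nodes. All resulting models lie in $\mathcal M(d,m)$ and have distinct supports. With $Y_{0,1}$ revealed, each has divergence $\beta^2T/2$ from the starting model. By Fano's inequality, the average probability of finding the support is at most

$$\frac{\beta^2T/2+\log2}{\log(d/2-1)}.$$

This is below $1/2$ when $T\le c_2L$, $c_2$ is small and $d$ is large. ∎
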